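# How Far Must an Agent Look? Stale Information, Locality, and Coordination in Gauss–Markov Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Readings from far across a network are old when they arrive. Can they still matter to a decision that changes quickly? They can, because an old reading may reveal a slow disturbance that masks a fresh one. We determine how large this effect can be. The environment is a stationary, finite-dimensional Ornstein–Uhlenbeck process with nondegenerate noise. Sensors are linear, delays are fixed but arbitrary, and agents may keep the readings they receive. Two numbers control the answer: the coherence time $T$ of the signal that enters the cost, and an irreversibility index $\kappa\ge1$, equal to one for reversible environments.

Using shared noise and readings of age at most $\tau$, the agents can simulate a surrogate environment that has exactly the true law and whose complete older history is known to all. It follows that all information older than $\tau$ is worth $O(\sqrt{\kappa T/\tau})$ to a team whose loss is Lipschitz in the signal. It is worth $O(\kappa T/\tau)$ if the loss is nonnegative with a Lipschitz gradient in the signal. Actions may be discrete or constrained. The constants do not depend on the network, the state dimension, or the slowest mode, and both rates are attained. For quadratic teams with propagation speed $v$, radius $8\kappa vT/(3\eta)$ loses at most a fraction $\eta$ of the no-information regret, and this order is necessary in the worst case. The Lipschitz bound extends to controlled plants with fading memory. The Gaussian assumption cannot be dropped.

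## 1 Introduction

Delay limits how much of a network an agent can usefully observe. Moeller and Krishnamachari [1] make this precise for quadratic teams in which every state pattern decays at one rate $1/T$ and each agent uses one synchronized snapshot. In their model, the value of a snapshot of age $\tau$ carries the factor $e^{-2\tau/T}$. They list unequal rates, nonseparable covariance, mixed ages, nonquadratic or constrained decisions, and action-dependent states as directions for further work. Once rates and ages both differ, old information can be valuable for a new reason.

**A sensor with an offset.** An agent wants to estimate a unit-variance Ornstein–Uhlenbeck signal $X_t$ with coherence time $T$. Its sensor reports $X_t+\nu$, where the offset $\nu$ is very large and nearly constant. A distant reference reports $\nu$ after a delay $\tau$.

The fresh reading is almost useless alone. A complete old snapshot removes only the fraction $e^{-2\tau/T}$ of the loss. Together, they determine $X_t$ almost exactly.

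The agent can partly do without the reference by subtracting an average of its own recent readings. With a window of length $\tau$, the best error is $2T/(2T+\tau)$. At $\tau=5T$, the old report therefore still removes $2/7$ of the loss, although the old snapshot alone removes less than $10^{-4}$.

A large network can hide disturbances on every time scale, each revealed by different sensors at different ages. Agents may also value old data simply because they all share it. Could these effects accumulate, so that the required radius grows with the network or with its mixing time? We show that in reversible environments this example is essentially the worst case. Irreversibility costs one explicit factor.

The contributions, for the Gauss–Markov model of Section 2, are:

1. **Can agents do without the old global state?** They can replace it by noise. Each agent subtracts a running mean from its readings and adds a shared random path. The result is a consistent set of views of an environment with exactly the true law (Theorem 1).

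2. **How far must an agent look?** Everything older than $\tau$ is worth $O(\sqrt{\kappa T/\tau})$ for Lipschitz losses and $O(\kappa T/\tau)$ for smooth nonnegative losses (Theorem 2). This gives a sufficient radius on every graph. The Lipschitz bound also covers plants with fading memory, when the agents' data are readings of the driving environment (Theorem 3).

3. **Can the bounds be improved?** Their worst-case dependence on $\kappa$, $T$, and $\tau$ is optimal (Theorem 4). For quadratic teams in reversible environments with prediction factor $e^{-s/T}$, the worst-case value of old information is $(2+o(1))T/\tau$ times the no-information regret.

Section 2 gives the model, and Section 3 constructs the surrogate. Sections 4 and 5 prove the upper and lower bounds. Sections 6 and 7 cover related work and limitations. The appendices contain one calculation and a version for sampled readings.

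## 2 Model and observations

Write $|\cdot|$ for the Euclidean norm and $\|Z\|_2=(\mathbb E|Z|^2)^{1/2}$.

### 2.1 The environment and its irreversibility

The state is the stationary solution, for $t\in\mathbb R$, of

$$d\theta_t=-A\theta_t\,dt+D^{1/2}dW_t,\qquad D\succ0,\tag{1}$$

where the eigenvalues of $A$ have positive real parts. Its covariance $\Sigma$ solves $A\Sigma+\Sigma A^\top=D$. Neither $A$ nor $D$ needs to be sparse. Define

$$\kappa=2\,\big\|D^{-1/2}A\Sigma D^{-1/2}\big\|_{\rm op}
=\sup_{p,q\ne0}\frac{2\,|p^\top A\Sigma q|}{\sqrt{p^\top Dp}\,\sqrt{q^\top Dq}}.\tag{2}$$

This is the sector constant of the process [2]. It is finite and invariant under invertible linear changes of coordinates. The matrix $2D^{-1/2}A\Sigma D^{-1/2}$ is the identity plus a skew-symmetric matrix. Hence $\kappa\ge1$, with equality exactly when $A\Sigma$ is symmetric, that is, when $\theta$ is reversible.

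The common-rate case $A=I/T$ has $\kappa=1$. So do mixtures of independent modes with arbitrary rates, and diffusions with $A=A^\top$ and $D=I$. If $A$ is normal and $D=I$, then $\kappa$ is the largest ratio $|\lambda|/\operatorname{Re}\lambda$ over the eigenvalues of $A$. The index measures oscillation relative to damping and does not penalize slowness.

### 2.2 What each agent observes

There are finitely many agents $i$ and sensors $j$. Sensor $j$ reads $y_{j,t}=C_j\theta_t$, and its readings reach agent $i$ after a delay $d_{ij}\in[0,\infty]$. Colored sensor noise can be included in the state. On a graph with propagation speed $v$, we take $d_{ij}=d_G(i,j)/v$.

At time $t$ we compare three architectures:

- **Everything received, $\mathcal A$:** agent $i$ knows $y_{j,t-s}$ for all $s\ge d_{ij}$.
- **Recent readings, $\mathcal A_\tau^-$:** agent $i$ knows $y_{j,t-s}$ for $d_{ij}\le s\le\tau$.
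- **Enriched, $\mathcal A_\tau^+$:** in addition to $\mathcal A$, every agent knows the full state $\theta_{t-s}$ for all $s\ge\tau$.

On a graph, $\mathcal A_\tau^-$ uses only sensors within radius $v\tau$. The enriched architecture reveals even the coordinates that no sensor measures.

### 2.3 The decision and its coherence time

Agent $i$ chooses $u_i$ in a standard Borel space, using a Borel function of its observations. The joint action may be required to lie almost surely in a fixed Borel set. The state enters the cost through a vector **signal** $x_t=K\theta_t$, with $\sigma=\|x_t\|_2>0$. For a Borel loss $\ell\ge0$, let

$$J(\mathcal B)=\inf\ \mathbb E\,\ell(u,x_t),$$

where the infimum runs over policies admissible under architecture $\mathcal B$. Abbreviate $J^\pm=J(\mathcal A_\tau^\pm)$ and assume $J^+<\infty$. Since $J^+\le J(\mathcal A)\le J^-$, the difference $J^--J^+$ bounds the value of all information older than $\tau$.

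Define the signal's autocorrelation, prediction factor, and coherence time by

$$\rho(s)=\frac{\mathbb E[x_s^\top x_0]}{\sigma^2},\qquad
a(s)=\frac{\|\mathbb E[x_s\mid\theta_0]\|_2}{\sigma},\qquad
T=\int_0^\infty a(s)\,ds.\tag{3}$$

Cauchy–Schwarz gives $|\rho|\le a\le1$, and the Markov property makes $a$ nonincreasing. Write $\bar a(t)=t^{-1}\int_0^t a(s)\,ds\le T/t$.

In the common-rate model, $a(s)=e^{-s/T}$, so $T$ agrees with the coherence time of [1]. In any reversible environment, $a(s)^2=\rho(2s)$, so $T$ is determined by the law of the signal alone. Slow modes that affect only the sensors do not change it.

## 3 Replacing old information by noise

Place the decision at time $\tau$, so that the recent window is $[0,\tau]$. For a continuous path $h$ on this window, define the weighted running mean

$$(Mh)(t)=\int_0^1h\big(tz^{1/\kappa}\big)\,dz.\tag{4}$$

For $\kappa=1$ this is the ordinary mean over $[0,t]$. It uses only values up to time $t$, and $(Mh)(0)=h(0)$. It acts on time alone, so it commutes with every sensor matrix.

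**Theorem 1 (Surrogate environment).** *Under (1), for every $\tau>0$ there is a continuous Gaussian process $(\zeta_t)_{t\le\tau}$, independent of $\theta$, such that*

$$\boxed{\tilde\theta_t=\begin{cases}\zeta_t,&t\le0,\\ \theta_t-(M\theta)(t)+\zeta_t,&0\le t\le\tau,\end{cases}}\tag{5}$$

*has the same law as $(\theta_t)_{t\le\tau}$. For every signal $x=K\theta$, the surrogate signal $\tilde x=K\tilde\theta$ satisfies the following.*

*(i) For $0<t\le\tau$, we have $\|x_t-\tilde x_t\|_2=\sigma\delta(t)$, where*

$$\delta(t)^2=2\int_0^1\rho\big((1-z^{1/\kappa})t\big)\,dz\le2\bar a(t/\kappa)\le\frac{2\kappa T}{t}.\tag{6}$$

*(ii) We have $\|\mathbb E[x_\tau-\tilde x_\tau\mid\tilde\theta]\|_2\le\sigma\beta(\tau)$, where*

$$\beta(\tau)=\int_0^1\frac{1+z}{2\sqrt z}\,a\big((1-z)\tau/\kappa\big)\,dz\le\frac43\,\bar a(\tau/\kappa)\le\frac{4\kappa T}{3\tau}.\tag{7}$$

The old history of the surrogate is pure noise, so it can be shared in advance. Its slow modes may be entirely different from the true ones, but a fast signal is nearly preserved. Part (ii) says that the systematic error is of smaller order than the total error.

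### 3.1 Subtracting the running mean cannot add variance

Let $\mathcal H$ be the space of absolutely continuous paths on $[0,\tau]$ with square-integrable derivative, with the Hilbert norm

$$\|h\|_{\mathcal H}^2=h(0)^\top\Sigma^{-1}h(0)+\int_0^\tau\big|D^{-1/2}(h'+Ah)\big|^2dt.\tag{8}$$

This is the Cameron–Martin space of $\theta$ [3]. The map

$$\mathcal I(h)=h(0)^\top\Sigma^{-1}\theta_0+\int_0^\tau\big(D^{-1/2}(h'+Ah)\big)^\top dW_t$$

is an isometry onto the closed linear span of the coordinates of $(\theta_t)_{0\le t\le\tau}$, and $\mathbb E[\theta_t\,\mathcal I(h)]=h(t)$. Two standard facts follow.

- **(G1)** For a continuous linear functional $\varphi$ on continuous paths, $\operatorname{Var}\varphi(\theta)=\sup_{\|h\|_{\mathcal H}\le1}\varphi(h)^2$.
- **(G2)** If a centered scalar $\xi$ is jointly Gaussian with $\theta$ and $h(t)=\mathbb E[\theta_t\xi]$, then $\|\mathbb E[\xi\mid\theta_{[0,\tau]}]\|_2=\|h\|_{\mathcal H}$.

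For the rest of this section, choose coordinates with $\Sigma=I$. Then

$$D=A+A^\top,\qquad N:=2D^{-1/2}AD^{-1/2}=I+\Omega,\qquad \Omega^\top=-\Omega,\qquad \|N\|_{\rm op}=\kappa.\tag{9}$$

**Lemma 1 (Contraction).** *For every $h\in\mathcal H$, $\|h-Mh\|_{\mathcal H}\le\|h\|_{\mathcal H}$.*

*Proof.* Paths of class $C^2$ are dense in $\mathcal H$, convergence in $\mathcal H$ implies uniform convergence, and $M$ is continuous in the uniform norm. It therefore suffices to take $h\in C^2$.

Put $m=Mh$ and $g=h-m$. Differentiating (4) and integrating by parts in $z$ gives $g=tm'/\kappa$. Define

$$f=D^{-1/2}(m'+Am),\qquad b=D^{-1/2}(m'-A^\top m).$$

Then $f-b=D^{1/2}m$, and

$$|f|^2-|b|^2=m^\top\big(2m'+(A-A^\top)m\big)=(|m|^2)'.$$

Consequently,

$$\|m\|_{\mathcal H}^2=|m(0)|^2+\int_0^\tau|f|^2dt=|m(\tau)|^2+\int_0^\tau|b|^2dt.\tag{10}$$

Next, $g(0)=0$ and $\kappa D^{-1/2}(g'+Ag)=tf'+D^{-1/2}m'$. Integration by parts yields

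$$2\kappa\langle g,m\rangle_{\mathcal H}=\tau|f(\tau)|^2+\int_0^\tau\Big(2f^\top D^{-1/2}m'-|f|^2\Big)dt.$$

Substitute $2D^{-1/2}m'=2f-N(f-b)$ and use $f^\top Nf=|f|^2$. By Cauchy–Schwarz and (10),

$$2\kappa\langle g,m\rangle_{\mathcal H}=\tau|f(\tau)|^2+\int_0^\tau f^\top Nb\,dt\ \ge\ -\kappa\|m\|_{\mathcal H}^2.$$

Hence $\|h\|_{\mathcal H}^2=\|g\|_{\mathcal H}^2+2\langle g,m\rangle_{\mathcal H}+\|m\|_{\mathcal H}^2\ge\|g\|_{\mathcal H}^2$. ∎

One scalar filter thus works for every environment with a given $\kappa$, whatever its dimension or rates.

### 3.2 Completing the surrogate

*Proof of Theorem 1.* By (G1) and Lemma 1, $\operatorname{Var}\varphi(\theta-M\theta)\le\operatorname{Var}\varphi(\theta)$ for every $\varphi$. The covariance kernel of $\theta$ minus that of $\theta-M\theta$ is therefore positive semidefinite on $[0,\tau]$. Let $\zeta$ be a centered Gaussian process with this kernel, independent of $\theta$. Its increments have no more variance than those of $\theta$, so Kolmogorov's criterion gives a continuous version. On $[0,\tau]$, the process (5) now has the law of $\theta$.

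Since $(M\theta)(0)=\theta_0$, we have $\tilde\theta_0=\zeta_0$. Using fresh independent randomness, generate $(\zeta_t)_{t<0}$ from the conditional law of $(\theta_t)_{t<0}$ given $\theta_0$, evaluated at $\zeta_0$. The extended process $\zeta$ remains independent of $\theta$. The Markov property gives equality of laws on $(-\infty,\tau]$.

For (i), both $x_t$ and $\tilde x_t$ have second moment $\sigma^2$, and $\zeta$ is independent of $x$. Thus

$$\mathbb E|x_t-\tilde x_t|^2=2\sigma^2-2\,\mathbb E[x_t^\top(x_t-(Mx)(t))]=2\,\mathbb E[x_t^\top(Mx)(t)]=\sigma^2\delta(t)^2.$$

The inequalities in (6) follow from $\rho\le a$, the monotonicity of $a$, and $1-z^{1/\kappa}\ge(1-z)/\kappa$.

For (ii), let $k^\top$ be a row of $K$ and set

$$h^k(t)=\mathbb E[\theta_t\,k^\top\theta_\tau]=e^{-A^\top(\tau-t)}k.$$

For $0\le t\le\tau$,

$$\mathbb E\big[\tilde\theta_t\,k^\top(\tilde\theta_\tau-\theta_\tau)\big]=h^k(t)-\big(h^k-Mh^k\big)(t)=(Mh^k)(t).$$

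The surrogate at negative times depends only on $\tilde\theta_0$ and fresh randomness, so conditioning on it adds nothing. Applying (G2) to $\tilde\theta$ gives

$$\|\mathbb E[x_\tau-\tilde x_\tau\mid\tilde\theta]\|_2^2=\sum_k\|Mh^k\|_{\mathcal H}^2.\tag{11}$$

Appendix A bounds this sum by $\sigma^2\beta(\tau)^2$ and proves the inequalities in (7). ∎

## 4 Choosing the observation radius

### 4.1 Teams with general losses

**Theorem 2 (Value of old information).** *Consider the model of Section 2, with any sensors, delays, action spaces, and feasible set. Each hypothesis below concerns dependence on $x$ and is to hold uniformly in $u$.*

*(a) If $\ell$ is $L$-Lipschitz, then*

$$\boxed{J^--J^+\le L\sigma\delta(\tau)\le L\sigma\sqrt{2\kappa T/\tau}.}\tag{12}$$

*(b) If $\sqrt\ell$ is $L$-Lipschitz, then $\sqrt{J^-}-\sqrt{J^+}\le L\sigma\delta(\tau)$.*

*(c) If $\ell$ is differentiable with $H$-Lipschitz gradient, then*

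$$\boxed{J^--J^+\le\Big(H\sigma^2+\tfrac43\sigma\sqrt{2HJ^+}\Big)\,\frac{\kappa T}{\tau}.}\tag{13}$$

No convexity is required. Part (b) includes the tracking loss $|u-\phi(x)|^2$ for any Lipschitz target $\phi$. If $\ell$ averages $n$ agent losses, each 1-Lipschitz in its own unit-variance signal, then $L\sigma\le1$ in (12) for every $n$.

*Proof.* Fix a policy for $\mathcal A_\tau^+$ with finite cost $J_0$. Let $\tilde u$ be its action at time $\tau$ in the surrogate environment. Equality of laws shows that $\tilde u$ is feasible almost surely and that $\mathbb E\ell(\tilde u,\tilde x_\tau)=J_0$.

To compute $\tilde u_i$, agent $i$ needs $(\tilde\theta_t)_{t\le0}=(\zeta_t)_{t\le0}$ and the surrogate readings

$$C_j\tilde\theta_t=y_{j,t}-(My_j)(t)+C_j\zeta_t,\qquad 0\le t\le\tau-d_{ij}.$$

These are functions of $\zeta$ and of the agent's observations under $\mathcal A_\tau^-$. For almost every fixed path $\zeta$, we therefore have a feasible deterministic policy for $\mathcal A_\tau^-$. Since $\zeta$ is independent of $\theta$, Fubini's theorem gives

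$$J^-\le\mathbb E\,\ell(\tilde u,x_\tau).\tag{14}$$

In case (a), the right side is at most $J_0+L\|x_\tau-\tilde x_\tau\|_2$. In case (b), Minkowski's inequality bounds its square root by $\sqrt{J_0}+L\|x_\tau-\tilde x_\tau\|_2$. Theorem 1(i) applies to both.

In case (c), put $G=\nabla_x\ell(\tilde u,\tilde x_\tau)$. Smoothness gives

$$\ell(\tilde u,x_\tau)\le\ell(\tilde u,\tilde x_\tau)+G^\top(x_\tau-\tilde x_\tau)+\tfrac H2|x_\tau-\tilde x_\tau|^2.$$

A nonnegative function with $H$-Lipschitz gradient satisfies $|\nabla\ell|^2\le2H\ell$, so $\|G\|_2\le\sqrt{2HJ_0}$. Because $G$ is a function of $\tilde\theta$, Theorem 1(ii) bounds the mean of the linear term by $\sqrt{2HJ_0}\,\sigma\beta(\tau)$. By (6), the last term has mean at most $H\sigma^2\kappa T/\tau$.

In each case, let $J_0$ approach $J^+$. ∎

### 4.2 Quadratic teams

Take the unconstrained loss $\frac12(u-x_t^\star)^\top Q(u-x_t^\star)$ of [1], where $Q\succ0$ and $x_t^\star$ is linear in $\theta_t$. Use the signal $x_t=Q^{1/2}x_t^\star$ and write $R$ for $J$. The no-information regret is $R_\infty=\sigma^2/2$. A complete snapshot of age $s$ removes the fraction $a(s)^2$ of it.

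**Corollary 1 (A radius for every network).** *Under (1), for every $Q\succ0$,*

$$\boxed{\frac{R(\mathcal A_\tau^-)-R(\mathcal A_\tau^+)}{R_\infty}\le2\beta(\tau)\le\frac{8\kappa T}{3\tau}.}\tag{15}$$

*On any graph with propagation speed $v$, radius $r=8\kappa vT/(3\eta)$ and memory $r/v$ therefore achieve regret at most $R(\mathcal A)+\eta R_\infty$.*

*Proof.* Replace a given finite-cost policy for $\mathcal A_\tau^+$ by its best scalar multiple. This does not raise its cost, and it ensures that $w=Q^{1/2}\tilde u$ has $\|w\|_2\le\sigma$. Since $x_\tau$ and $\tilde x_\tau$ have equal second moments,

$$\tfrac12\mathbb E|w-x_\tau|^2-\tfrac12\mathbb E|w-\tilde x_\tau|^2=\mathbb E[w^\top(\tilde x_\tau-x_\tau)]\le\sigma^2\beta(\tau),$$

by Theorem 1(ii). Now apply (14). ∎

### 4.3 Actions with lasting effects

Let agents act at times $k\Delta$ for $k=1,\dots,n$, and write $x_k$ for the signal at epoch $k$. The Borel stage cost $c_k(u_{1:k},x_{1:k})\ge0$ may depend on the whole past. Assume that there are nonnegative sequences, with finite sums $L=\sum_{l\ge0}L_l$ and $B=\sum_{l\ge1}B_l$, such that:

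- **(D1)** $|c_k(u,x)-c_k(u,x')|\le\sum_{l<k}L_l\,|x_{k-l}-x'_{k-l}|$.
- **(D2)** $|c_k(u,x)-c_k(u',x')|\le B_l$ whenever the two histories agree at the last $l$ epochs.

For example, consider a plant $\xi_k=\Phi(\xi_{k-1},u_k,x_k)$ on a bounded metric space, with fixed $\xi_0$. Suppose $\Phi$ is uniformly a contraction in $\xi$ and Lipschitz in $x$. A cost $c(\xi_k,u_k,x_k)$ that is uniformly Lipschitz in $(\xi_k,x_k)$ then satisfies both conditions with geometric sequences.

Let $J_{\rm dyn}$ be the optimal value of $n^{-1}\sum_k\mathbb Ec_k$ over possibly time-varying policies.

**Theorem 3 (Plants with fading memory).** *Assume (1), (D1), and (D2). If $\tau=p\Delta$ for an integer $p$ dividing $n$, then*

$$J_{\rm dyn}(\mathcal A_\tau^-)\le J_{\rm dyn}(\mathcal A_\tau^+)+2L\sigma\sqrt{2\kappa T/\tau}+B\Delta/\tau.\tag{16}$$

*Proof.* Fix a policy for $\mathcal A_\tau^+$ and divide time into blocks of $p$ epochs. For a block following time $t_0$, construct a surrogate with window $[t_0,t_0+\tau]$. Let $\tilde u$ be the policy's entire action history in that surrogate.

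During the block, the agents play $\tilde u_k$. This needs only $\zeta$ and readings taken since $t_0$, because surrogate states of age at least $\tau$ date from $t_0$ or earlier.

Let $k$ be the $l$-th epoch of the block. By (D2), replacing the actions and signals before the block by their surrogate values changes $c_k$ by at most $B_l$. Replace the remaining signals using (D1) and (6):

$$\mathbb Ec_k(u,x)\le\mathbb Ec_k(\tilde u,\tilde x)+B_l+\sum_{j<l}L_j\,\sigma\sqrt{\frac{2\kappa T}{(l-j)\Delta}}.$$

The first term on the right is the original policy's expected stage cost. Average over $l$, using $\sum_{l\le p}l^{-1/2}\le2\sqrt p$. Finally, fix the noise paths of all blocks as in (14). ∎

The comparison also covers signaling that is no faster than the readings. Suppose that whatever agent $i'$ knows or does can reach agent $i$ only after a time $e_{ii'}>0$, where $d_{ij}\le e_{ii'}+d_{i'j}$ for all $j$. By induction over epochs, each action of a deterministic strategy is then a function of that agent's data under $\mathcal A$.

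## 5 Can the bounds be improved?

One agent and a scalar signal suffice for the lower bounds. Throughout this section $\sigma=1$ and $\ell=(u-x)^2$.

**Theorem 4 (Sharpness).**

*(a) Let $\rho(s)=\sum_kw_ke^{-\lambda_ks}$ be a finite sum with $w_k,\lambda_k>0$ and $\sum_kw_k=1$. For all $\tau,\eta>0$, there is a reversible environment whose signal has autocorrelation $\rho$, with one undelayed sensor, such that*

$$J^+\le\eta,\qquad J^-\ge V-\eta,\qquad V:=\sum_k\frac{2w_k}{2+\lambda_k\tau}\ \ge\ \frac{\delta(\tau)^2}{2}.\tag{17}$$

*(b) Let $\kappa_0\ge1$, $T>0$, and $\tau\ge\kappa_0T$. There is an environment with $\kappa\le\kappa_0$ and $a(s)=e^{-s/T}$, with an undelayed local sensor and a remote sensor of delay $2\tau$, that has the following property. For some*

$$E_0\ge\frac{\kappa_0T}{256\pi^2\tau},$$

*every policy that ignores the remote sensor costs at least $E_0$, even with unlimited memory, while $J(\mathcal A)\le E_0/4$.*

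*Proof.* (a) Let $x$ be a sum of independent scalar Ornstein–Uhlenbeck modes with variances $w_k$ and rates $\lambda_k$. Add an independent mode $\nu$ with variance $\Lambda$ and rate $\mu$, and let the sensor read $y=x+\nu$. Under $\mathcal A_\tau^+$, the action $y_\tau-e^{-\mu\tau}\nu_0$ has error $\Lambda(1-e^{-2\mu\tau})$.

Let $h$ be the constant path with coordinate $2w_k/(2+\lambda_k\tau)$ in mode $k$ and coordinate $-V$ in mode $\nu$. The sensor annihilates $h$, so $\mathcal I(h)$ is independent of $y_{[0,\tau]}$. Also $\mathbb E[x_\tau\mathcal I(h)]=V$, and (8) gives

$$\|h\|_{\mathcal H}^2=V+V^2(1+\mu\tau/2)/\Lambda.$$

Every finite-cost action based on $y_{[0,\tau]}$ therefore satisfies

$$V=\mathbb E[(x_\tau-u)\,\mathcal I(h)]\le\|x_\tau-u\|_2\,\|h\|_{\mathcal H}.$$

Choose $\Lambda$ large and then $\mu$ small to obtain the first two inequalities in (17). For the last, $\delta(\tau)^2/2=\sum_kw_k(1-e^{-\lambda_k\tau})/(\lambda_k\tau)$, and $(1-e^{-s})/s\le2/(2+s)$ for $s>0$.

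(b) Put $q=\lfloor\kappa_0\rfloor$, $\mu=1/(64\pi\tau)$, and $\Lambda=2\mu T$. Let $x$ be a scalar mode with rate $1/T$. For $j=0,\dots,q-1$, add independent planar modes with stationary covariance $\Lambda I$ and drift matrix

$$A_j=\mu\begin{pmatrix}1&-j\\ j&1\end{pmatrix}.$$

Then $\kappa=\sqrt{1+(q-1)^2}\le\kappa_0$. Let $\nu$ be the sum of their first coordinates. The local sensor reads $x+\nu$, and the remote sensor reads all the planar modes.

The spectral densities of $x$ and $\nu$ are

$$S_x(\omega)=\frac{2T}{1+\omega^2T^2},\qquad
S_\nu(\omega)=\sum_{j=0}^{q-1}\left[\frac{\Lambda\mu}{\mu^2+(\omega-j\mu)^2}+\frac{\Lambda\mu}{\mu^2+(\omega+j\mu)^2}\right].$$

Both are at least $T$ on $|\omega|\le q\mu$. For $S_x$, this holds because $q\mu T\le1$. For $S_\nu$, some $j\mu$ lies within $\mu$ of $|\omega|$. Even with the entire past and future of the local sensor, the error is the Wiener smoothing error

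$$\frac1{2\pi}\int\frac{S_xS_\nu}{S_x+S_\nu}\,d\omega\ \ge\ \frac{q\mu T}{2\pi}=:E_0.$$

Since $q\ge\kappa_0/2$, this $E_0$ has the stated size. With the remote sensor, the agent can subtract its prediction of $\nu$. The remaining error is $q\Lambda(1-e^{-4\mu\tau})\le4q\Lambda\mu\tau=E_0/4$. ∎

Part (a) shows that, for every scalar reversible signal, the worst case in Theorem 2(b) is within a factor $\sqrt2$ of the bound. When $a(s)=e^{-s/T}$ and $\kappa=1$, we have $V=2T/(2T+\tau)$, and (7) gives $\beta(\tau)\sim T/\tau$. Taking the supremum over all quadratic teams and reversible environments with this prediction factor,

$$\boxed{\sup\frac{R(\mathcal A_\tau^-)-R(\mathcal A_\tau^+)}{R_\infty}=(2+o(1))\,\frac T\tau\qquad(\tau/T\to\infty).}\tag{18}$$

Part (b) shows that the order $\kappa T/\tau$ in (13) and (15) is attained. It also shows that, for small $\eta$, a radius of order $\kappa vT/\eta$ can be necessary however long the agent's memory is. For a single Gaussian estimate, the optimal absolute error is $\sqrt{2/\pi}$ times the optimal root mean squared error. The same example therefore attains the order in (12).

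**Proposition 1 (Gaussianity is needed).** *For all $T,\tau,\eta>0$, there is a reversible finite-state Markov environment with $a(s)=e^{-s/T}$ in which $J^-=1$ and $J^+\le\eta$.*

*Proof.* Let $x$ and $\nu$ be independent stationary signs that flip at rates $1/(2T)$ and $\mu$. Take $\theta=(x,\nu,x\nu)$, and let the sensor read $y=x\nu$. Negating both sign processes preserves their law and the whole path of $y$. Hence $\mathbb E[x_\tau\mid y]=0$ and $J^-=1$. The action $y_\tau\nu_0$ has error $2(1-e^{-2\mu\tau})$, which vanishes as $\mu\to0$. ∎

Keeping recent readings is also essential. In Theorem 4(a), an agent restricted to the single reading $y_\tau$ has error $\Lambda/(1+\Lambda)$, which is arbitrarily close to one.

## 6 Related Work

### 6.1 Teams and the comparison of information

Our question comes from Moeller and Krishnamachari [1], who build on the team theory of Radner and Marschak [4, 5]. Their composition law is exact and permits non-Gaussian states, under a common rate, synchronized snapshots, and quadratic loss. We remove those three restrictions, assume Gaussian dynamics, and obtain sharp worst-case bounds. Ballotta, Jovanović, and Schenato [6] show that latency can favor sparse feedback architectures. Our signaling observation in Section 4.3 is the familiar one behind partially nested and funnel-causal control [7, 8].

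Comparing information structures by simulating one from another is due to Blackwell and Le Cam [9, 10]. Lehrer, Rosenberg, and Shmaya [11] develop such comparisons for teams, including garblings that use shared randomness. The new ingredient here is the surrogate (5), which preserves the law of all observations exactly and puts the entire error into the signal.

### 6.2 Finite memory and locality

Kozdoba et al. [12] prove exponential forgetting for Kalman filters, at a system-dependent rate. Kara and Yüksel [13] obtain near-optimal finite-window control from filter stability. Shin et al. [14] and Zhou and Matias [15] prove exponential locality for networked linear quadratic regulators under uniform stabilizability and detectability. Those rates are faster than ours when their hypotheses hold uniformly. Theorem 4 shows that no exponential rate is uniform over hidden slow modes.

The closest results without mixing assumptions concern a single predictor under logarithmic loss. Sharan et al. [16] bound the cost of a window of length $k$ by a mutual information divided by $k$. Park and Tu [17] extend this to continuous states, including nonlinear and unstable dynamics that we do not cover. For additive Gaussian noise, their numerator is a log-determinant of the state covariance relative to the noise covariance. It grows with the dimension and diverges as a stationary mode slows. Our bounds have neither dependence, and they apply to agents with different information.

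### 6.3 Running means and Gaussian processes

Brown, Halmos, and Shields [18] showed that the identity minus the running-mean operator is an isometry of $L^2(0,\infty)$. Jeulin and Yor [19] studied the related transformation that preserves Brownian motion; see also Najnudel, Stroock, and Yor [20]. The filter (4) is a weighted form of this classical operator. We have not found in that literature its simultaneous contraction property for all processes (1) with a given sector constant, or its use to simulate an information architecture.

## 7 Discussion and Conclusions

**What the results show.** Old information can make fresh information usable. For quadratic teams, this changes the worst-case decay of its value from exponential to inverse age. In a Gauss–Markov environment with bounded $\kappa$, neither hidden modes nor the need to coordinate can make the decay slower.

**Scope and limitations.** The bounds are worst-case statements, and a particular network may need a much smaller radius. Degenerate noise, as in inertial models, is not covered. For $\kappa>1$ we determine the order but not the best constant. Theorem 3 does not cover agents who see disturbances only through controlled outputs, or signaling that outruns the readings. We do not limit bandwidth within the chosen radius or compute the optimal policy.

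**Design implication.** A sufficient radius can be chosen from the propagation speed, the signal's coherence time, and a bound on irreversibility. Any policy designed for the whole network can then be run on recent readings, after subtracting a running mean and adding a shared stored path.

## Appendix A: The systematic error

We bound (11), keeping $\Sigma=I$. Each path $h=h^k$ satisfies $h'=A^\top h$, so $(|h|^2)'=|D^{1/2}h|^2$. By (3),

$$\sum_k|h^k(t)|^2=\sigma^2a(\tau-t)^2.\tag{A.1}$$

For $0<c\le1$, let $h_c(t)=h(ct)$. Then

$$D^{-1/2}(h_c'+Ah_c)=\tfrac12(cN^\top+N)D^{1/2}h(ct).$$

By (9), $cN^\top+N=(1+c)I+(1-c)\Omega$ and $\|\Omega\|_{\rm op}^2=\kappa^2-1$. The squared operator norm of $cN^\top+N$ is therefore $4c+\kappa^2(1-c)^2$. Moreover,

$$\int_0^\tau|D^{1/2}h(ct)|^2dt=\frac{|h(c\tau)|^2-|h(0)|^2}{c}.$$

Substitution into (8) gives

$$\|h_c\|_{\mathcal H}^2\le\left(1+\frac{\kappa^2(1-c)^2}{4c}\right)|h(c\tau)|^2.$$

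Write $c=e^{-2w}$ and $z=c^\kappa$. The factor in parentheses satisfies

$$1+\kappa^2\sinh^2w\le\cosh^2(\kappa w)=\left(\frac{1+z}{2\sqrt z}\right)^2.$$

Since $Mh=\int_0^1h_{z^{1/\kappa}}\,dz$, Minkowski's inequality and (A.1) yield

$$\Big(\sum_k\|Mh^k\|_{\mathcal H}^2\Big)^{1/2}\le\sigma\int_0^1\frac{1+z}{2\sqrt z}\,a\big((1-z^{1/\kappa})\tau\big)\,dz\le\sigma\beta(\tau).$$

The last step uses $1-z^{1/\kappa}\ge(1-z)/\kappa$.

In (7), the weight $(1+z)/(2\sqrt z)$ decreases in $z$ and has integral $4/3$. The other factor is nondecreasing in $z$ and has integral $\bar a(\tau/\kappa)$. Chebyshev's integral inequality gives $\beta(\tau)\le\frac43\bar a(\tau/\kappa)$. ∎

## Appendix B: Sampled readings

The construction does not depend on continuous recording.

**Proposition 2.** *Suppose $\kappa=1$, all observations and decisions occur at multiples of $\Delta$, and $\tau=p\Delta$ for an integer $p\ge1$. Then the bounds in terms of $\delta(\tau)$ in Theorem 2(a) and (b) hold with $\delta(\tau)^2$ replaced by*

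$$\frac2{p+1}\sum_{l=0}^p\rho(l\Delta)\le\frac{2(T+\Delta)}{\tau+\Delta}.$$

*Proof.* For a sequence $h_0,\dots,h_p$, put $m_t=(t+1)^{-1}\sum_{s\le t}h_s$ and $g=h-m$. We prove the analogue of Lemma 1.

By reversibility, a linear change of coordinates makes the sampled state a collection of independent unit-variance AR(1) processes with coefficients $c\in(0,1)$. Write $\nabla h_t=h_t-h_{t-1}$. For one coordinate, $(1-c^2)$ times the squared Cameron–Martin norm is

$$\mathcal Q(h)=(1-c)^2\sum_{t=0}^ph_t^2+c\sum_{t=1}^p(\nabla h_t)^2+c(1-c)(h_0^2+h_p^2).$$

We have $g_0=0$ and $\nabla h_t=\nabla g_t+g_t/t$. The recursive formula for a sample variance gives

$$\sum_{t=0}^p(h_t^2-g_t^2)=(p+1)m_p^2+\sum_{t=1}^p\frac{g_t^2}{t}\ge p\,m_p^2.$$

Summation by parts gives

$$\sum_{t=1}^p\big[(\nabla h_t)^2-(\nabla g_t)^2\big]\ge\sum_{t=1}^p\frac{g_t^2-g_{t-1}^2}{t}\ge\frac{g_p^2}{p}.$$

Finally, $h_p^2-g_p^2\ge2g_pm_p$. Since $c\ge c^2$,

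$$\mathcal Q(h)-\mathcal Q(g)\ge\Big((1-c)\sqrt p\,m_p+c\,g_p/\sqrt p\Big)^2\ge0.$$

The construction in Section 3.2 and the proof of Theorem 2(a) and (b) now apply with this running mean. The surrogate's mean squared error is $2\sigma^2(p+1)^{-1}\sum_{l=0}^p\rho(l\Delta)$. The stated bound follows from $\rho\le a$ and the monotonicity of $a$. ∎
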